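# The Minimax Label Complexity of Active Learning over Convex Classes via Offline Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner reads a stream of unlabeled examples and pays for each label it requests. A tractable way to decide which labels to request is to fit a class of real-valued functions by least squares.

Existing guarantees for this approach over general classes involve a disagreement coefficient, which can be infinite even for simple convex classes. They do not say how many labels are needed when one knows only the metric entropy of the class, the quantity that governs offline regression.

We determine this number up to logarithmic factors. Over convex classes with entropy exponent $p$, under Tsybakov noise with exponent $\alpha$, the worst-case label complexity of excess risk $\epsilon$ is $\epsilon^{-\Lambda}$, where
$$\Lambda=\max\Big\{\frac{2+p}{1+\alpha},\ \frac{2-p}{1+\alpha(1-p)}\Big\}\ \text{ if } p<1,\qquad \Lambda=\max\Big\{\frac{2+p}{1+\alpha},\ 1\Big\}\ \text{ if } p\ge 1 .$$
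A debiased least-squares algorithm attains this rate with polynomially many regression calls when $p\le1$, and when $p<2$ and $\alpha p\le 2$. Misspecification adds only an approximation term, which is optimal up to a logarithm. Under the expressivity assumption of Aiyer, Ganju, Sridharan and Sriraman, which permits large misspecification, a variant removes that term when $p<2$ and remains optimal for $\alpha\le1$.

## 1 Introduction

Passive classification over a large class of regression functions is described by two numbers. One is the exponent $p$ at which the metric entropy of the class grows. The other is the exponent $\alpha$ in Tsybakov's noise condition. The worst-case sample complexity has order $\epsilon^{-(2+p+\alpha)/(1+\alpha)}$ [3].

Regression-based active learning has had no such description. Its general bounds contain a disagreement coefficient, and most of them require the true regression function to lie in the class. Aiyer et al. [1] proposed using convexity to weaken the second requirement. They work with finite pseudo-dimension, which for a convex class means finite linear dimension. Many convex classes of interest are infinite-dimensional, such as norm balls, functions of bounded variation and convex hulls of weak learners. This leaves a basic question: *if a class is convex and we know only how hard it is for offline regression, how many labels does active learning need?*

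Define
$$\Lambda_{\rm den}=\frac{2+p}{1+\alpha},\qquad \Lambda_{\rm sp}=\begin{cases}\dfrac{2-p}{1+\alpha(1-p)}&p<1,\\[2mm] 1&p\ge1,\end{cases}\qquad \Lambda=\max\{\Lambda_{\rm den},\Lambda_{\rm sp}\}.$$
We show that the answer is $\tilde\Theta(\epsilon^{-\Lambda})$. The dense exponent $\Lambda_{\rm den}$ is the cost of learning many independent signs. The sparse exponent $\Lambda_{\rm sp}$ is the cost of finding one exceptional cell. For $p<1$ they cross at $\alpha p=2$. There are three main consequences.

- For every $\alpha>0$, active learning improves polynomially on the worst-case passive rate, with no condition on disagreement.
- For $p<1$ and large $\alpha$, polynomially fewer than $1/\epsilon$ labels suffice. Under Massart noise, polylogarithmically many suffice. Both statements fail for $p\ge1$, and both fail without convexity.
- For $p<2$ and $\alpha\le1$, the optimal rate is attained efficiently under the assumption of [1], however large the misspecification.

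Two gaps remain. Our optimal algorithm is not shown to be efficient when $p\ge2$, or when $1<p<2$ and $\alpha p>2$. Also, under the assumption of [1] with $\alpha>1$, our exponent may exceed the optimum by a factor of up to $1+p/2$.

### 1.1 Related Work

Active learning through regression or surrogate losses is studied in [13, 16, 23]. Zhu and Nowak [23] use $\tilde O(\theta d\,\epsilon^{-2/(1+\alpha)})$ labels under realizability, where $d$ is the pseudo-dimension and $\theta$ is a disagreement coefficient. Their nonparametric bounds for neural networks [24] also involve such a coefficient. The later version [11] of [1] allows a general oracle with excess risk $\mathsf{comp}(n)/n$. Its label bound contains the product $\theta\cdot\mathsf{comp}(n)$. At nonparametric oracle rates this is polynomial in $1/\epsilon$, even under Massart noise and with $\theta$ finite. From [1, 11] we take the idea of refitting on the undecided region and assembling an improper classifier.

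Bounds without a disagreement coefficient are known in two neighboring settings. For Hölder functions, local averaging gives optimal rates [17, 19], and the exponent under arbitrary marginals is $\Lambda_{\rm den}$ [17]. These methods use a metric on the inputs, which we do not have. For VC classes, Hanneke and Yang [12] obtain the worst-case exponent $\max\{2/(1+\alpha),1\}$. Our formula for $p\ge1$ is its nonparametric analogue. To our knowledge, the sparse regime for $p<1$ and the efficient algorithm are new. The change of regime resembles the elbow in wavelet estimation [10].

Our estimator adds a linear correction to a constrained fit. Related constructions appear in partially linear models [21], minimax linear estimation [9, 14] and the lava estimator [7]. Lemma 4.2(a) is a form of a theorem of Milman and Pisier [18], [20, Chapter 9], and we include a proof. Lemma 4.2(b) is close in spirit to Ullrich's comparison of sampling and entropy numbers [22]. The inefficient subroutine is a tournament of the kind used in [8].

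## 2 Learning Framework

| Symbol | Meaning |
|---|---|
| $m(x)=\mathbb E[y\mid x]$ | true regression function |
| $p,\ \alpha$ | entropy and noise exponents |
| $q=p/(1-p)$ | used for $p<1$, when $\Lambda_{\rm sp}=\frac{2+q}{1+\alpha+q}$ |
| $b$ | $L_2(\mathcal D_{\mathcal X})$ distance from $m$ to $\mathcal F$ |
| $\langle u,v\rangle_n=\frac1n\sum_i u_iv_i$ | empirical inner product, with norm $\lVert\cdot\rVert_n$ |

Table 1: **Notation.**

### 2.1 Problem Setting

Examples are drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\{-1,+1\}$. The learner sees each input and decides immediately whether to query its label. We measure excess risk against the Bayes classifier:
$$\mathcal E(h)=\mathbb E\big[|m(x)|\,\mathbb 1\{h(x)\ne \operatorname{sign}m(x)\}\big].$$
We put $\operatorname{sign}0=0$ and assume that all sets and selections below are measurable. Constants $C$ may change from line to line. They depend only on the parameters $p,V,\alpha,c_0,a$ introduced next. The notation $\tilde O$ also hides powers of $\log(1/\epsilon)$ and, under Massart noise, of $\log(2/\gamma_0)$.

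### 2.2 Reducing Classification to Regression

The learner is given a class $\mathcal F$ of functions $\mathcal X\to[-1,1]$ whose restrictions to finite sets are closed.

**Assumption 2.1** (Convexity and entropy)**.** *The class $\mathcal F$ is convex, and its covering numbers satisfy $\log N(\mathcal F,\delta,L_2(P))\le V\delta^{-p}$ for all $\delta>0$ and all finitely supported distributions $P$.*

For $p<2$, this is the standard condition under which offline least squares has rate $n^{-2/(2+p)}$. Bounded-variation balls on an interval have $p=1$. The convex hull of a class of VC dimension $v$ has $p\le 2v/(v+1)$.

**Assumption 2.2** (Tsybakov noise)**.** *For some $\alpha\ge0$ and $c_0\ge1$, we have $\mathbb P[|m(x)|\le t]\le c_0t^\alpha$ for all $t>0$.*

By *Massart noise with margin $\gamma_0$* we mean that $|m(x)|\ge\gamma_0$ almost surely.

### 2.3 Diverging from Realizability

We leave realizability in two ways. The first makes no assumption and measures the error of the model by
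$$b=\inf_{f\in\mathcal F}\|m-f\|_{L_2(\mathcal D_{\mathcal X})}.$$
The second is the squared-loss expressivity condition of [1, Assumption 2.8]. It allows $b$ to be of constant order.

**Assumption 2.3** (Expressivity)**.** *There is $a\in(0,1]$ such that, for every $U\subseteq\mathcal X$ of positive mass, the loss $\mathbb E[(f(x)-y)^2\mid x\in U]$ has a minimizer $f_U\in\mathcal F$, and*
$$\operatorname{sign}(m(x))\,f_U(x)\ge a|m(x)|\quad\text{for almost every }x\in U.$$

When this assumption is not in force, we set $a=1$.

## 3 Multiscale Selective Sampling

This section gives the algorithm and the main theorems. The supporting lemmas are proved in Section 4.

**Offline Regression Oracle:** Given pairs $(z_i,v_i)\in\mathcal X\times\mathbb R$, the oracle returns a minimizer of $\sum_i(f(z_i)-v_i)^2$ over $\mathcal F$. An algorithm is *oracle-efficient* if training and each prediction use a number of stream points, oracle calls and arithmetic operations polynomial in $1/\epsilon$ (and $1/\gamma_0$).

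### 3.1 Algorithm Overview

The algorithm works through the scales $\gamma=1/2,1/4,\dots$. At each scale, a subroutine returns a predictor $\hat y$ on the current region $U$. The predictor may abstain, which we write as $\perp$. Large predictions become labels, small predictions pass to the next scale, and abstentions are retried. Regions are stored implicitly through the predictors.

**Algorithm 1** Multiscale Selective Sampling

Parameters: $\epsilon\in(0,1/4)$, a sample size $n$, and a subroutine.

Set $L=\lceil\log_2(1/\epsilon)\rceil$, $\gamma_\ell=2^{-\ell}$ and $\mathcal X_1=\mathcal X$. For $\ell=1,\dots,L$:

1. Set $U=\mathcal X_\ell$ and $\mathcal X_{\ell+1}=\emptyset$.
2. Repeat $L$ times:
   - Read $\lceil 8n/\epsilon\rceil$ stream points. Keep the first $2n$ that lie in $U$, querying the first $n$ of these. If fewer than $2n$ are found, go to step 3.
   - Run the subroutine at scale $\gamma_\ell$ to get $\hat y:U\to\mathbb R\cup\{\perp\}$.
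   - For each $x$ with $\hat y(x)\ne\perp$, set $\hat h(x)=\operatorname{sign}\hat y(x)$ if $|\hat y(x)|>\gamma_\ell$, and add $x$ to $\mathcal X_{\ell+1}$ otherwise.
   - Replace $U$ by $\{x\in U:\hat y(x)=\perp\}$.
3. Call the points still in $U$ *abandoned*.

Return $\hat h$, with the value $+1$ wherever no label was assigned.

The algorithm queries at most $L^2n$ labels.

To describe the subroutines, fix a pool $z=(z_1,\dots,z_n)$. Identify functions with their value vectors on the pool, and let $K=\{f-f':f,f'\in\mathcal F\}\subseteq[-2,2]^n$. For an integer $0\le M\le n$, define
$$\mathcal A_M=\{A=A^\top:\ 0\preceq A\preceq I,\ \operatorname{tr}(I-A)\le M\},$$
$$\operatorname{Rad}(A)=\mathbb E_\omega\sup_{g\in K}\langle\omega,Ag\rangle_n,\qquad \operatorname{Bias}(A)=\frac1n\sum_{i=1}^n\sup_{g\in K}(Ag)_i ,$$
where $\omega$ is a vector of independent random signs. Both functionals are convex in $A$. One can think of $A$ as removing $M$ directions from the class. A coordinate $i$ has *high leverage* if $(I-A)_{ii}>8M/n$.

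**Screening.** Find $A\in\mathcal A_M$ that minimizes $\operatorname{Bias}$ to within $\gamma/200$. Compute upper estimates $s_i$ of $\sup_{g\in K}(Ag)_i$, each accurate to $\gamma/200$. The screen *passes* if $\frac1n\sum_is_i\le\gamma/32$. In that case it marks every $i$ that has high leverage or has $s_i>\gamma/4$.

The first two subroutines are built from rules that take a pool and a response vector $Y\in[-2,2]^n$.

**Debias.** Screen with $M=\lfloor n\gamma^2/(256\log(1/\epsilon))\rfloor$. If the screen passes, keep its matrix and its marks. Otherwise, choose $A\in\mathcal A_M$ to minimize $\operatorname{Rad}$ to within $\epsilon\gamma^2$ in expectation, and mark its high-leverage coordinates. These steps do not use $Y$. Let $\hat f\in\mathcal F$ minimize $\langle Y-f,A(Y-f)\rangle_n$ to within $\epsilon\gamma^2$. Abstain on marked coordinates, and elsewhere output
$$\hat y=\hat f+(I-A)(Y-\hat f).$$

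**Tournament.** Take a smallest sup-norm $\gamma/16$-cover $\mathcal N$ of $\mathcal F$ on the pool. For $f,f'\in\mathcal N$, let $S(f,f')=\{i:|f_i-f_i'|>\gamma/2\}$ and
$$T(f,f')=\sum_{i\in S(f,f')}\operatorname{sign}(f_i'-f_i)\Big(Y_i-\frac{f_i+f_i'}2\Big).$$
Output an $\hat f\in\mathcal N$ minimizing $\max_{f'}T(\hat f,f')$.

Either rule becomes a predictor on $U$ as follows. Use the $n$ labeled points as the pool, and set $Y_i=2\chi_iy_i$ for independent fair bits $\chi_i$. Draw a uniform index $i_0$, and draw all internal randomness once. To predict at $x$, replace $(z_{i_0},Y_{i_0})$ by $(x,0)$, run the rule, and return coordinate $i_0$.

**Plain.** Let $\hat f$ be the least-squares fit to the $n$ labeled points. To predict at $x$, form a pool from the $n$ unlabeled points, replacing the one at a uniform index $i_0$ (drawn once) by $x$. Screen with $M=\lfloor\gamma^2/(32\rho_n)\rfloor$, where $\rho_n$ is defined in Lemma 4.1. Abstain if the screen passes and marks $i_0$. Otherwise return $\hat f(x)$.

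### 3.2 Overview of Algorithm Analysis

At scale $\gamma$, the active region has mass about $\gamma^\alpha$ and a mistake costs about $\gamma$. The subroutine may therefore fail on a fraction $\epsilon/\gamma^{1+\alpha}$ of the region. A squared-error bound and Markov's inequality can be too weak for this purpose. When $m\in\mathcal F$, Debias instead splits its error into two parts that are controlled in different ways.

- **The linear part.** This is the noise in the $M$ removed directions. It may carry most of the squared error. But it is sub-Gaussian at each unmarked point, so it almost never exceeds $\gamma/2$.
- **The nonlinear part.** This is the error of $\hat f$ in the remaining directions. Convexity makes their Rademacher complexity so small that this part exceeds $\gamma/4$ on a fraction of only about $M^{-1/p}/\gamma$ of the pool.

For $p<1$, the second fraction decays faster than $1/n$. Once $M\gtrsim\gamma^{-q}$, it is zero on the unmarked points. These two behaviors produce the two branches of $\Lambda$.

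### 3.3 Analysis

**Theorem 3.1** (Upper bound)**.** *Let Assumption 2.1 hold.*

*(i) Under Assumption 2.2, Algorithm 1 can be run with $\tilde O(\epsilon^{-\Lambda})$ labels so that*
$$\mathbb E\,\mathcal E(\hat h)\le\epsilon+C\big(b^2\log(1/\epsilon)\big)^{\frac{1+\alpha}{2+\alpha}} .$$
*It is oracle-efficient if $p\le1$, or if $p<2$ and $\alpha p\le2$.*

*(ii) Under Massart noise and with $p<1$, it can be run oracle-efficiently with $\tilde O(\gamma_0^{-(2+q)})$ labels so that $\mathbb E\,\mathcal E(\hat h)\le\epsilon+Cb^2\log(1/(\epsilon\gamma_0))/\gamma_0$.*

*Proof.* Fix $f^\circ\in\mathcal F$ such that $r=m-f^\circ$ satisfies $\mathbb E r^2\le b^2+\epsilon^2$. By Lemma 4.7, part (i) follows if the subroutine is adequate (Definition 4.6) at every scale $\gamma\in[\epsilon^{1/(1+\alpha)},1]$. That lemma gives $CL^2\epsilon$ in place of $\epsilon$. We remove this factor by decreasing the input $\epsilon$ by a polylogarithmic factor.

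Suppose $p<2$. By Lemma 4.3, Debias is adequate at scale $\gamma$ if $M\ge(C\gamma^\alpha\log(2n)/\epsilon)^p$. For $p<1$, it is also adequate if $M\ge C\gamma^{-q}$. Up to constants and logarithms, it therefore suffices that
$$n\ \ge\ \max_{\epsilon^{1/(1+\alpha)}\le\gamma\le1}\ \min\big\{\gamma^{\alpha p-2}\epsilon^{-p},\ \gamma^{-2-q}\big\},$$
where the second entry is present only for $p<1$. There are three cases.

- If $\alpha p\le2$, the first entry is largest at $\gamma=\epsilon^{1/(1+\alpha)}$, where it equals $\epsilon^{-\Lambda_{\rm den}}$.
- If $\alpha p>2$ and $p<1$, the first entry increases with $\gamma$ and the second decreases. They meet at $\gamma^{1+\alpha+q}=\epsilon$, with value $\epsilon^{-\Lambda_{\rm sp}}$.
- If $\alpha p>2$ and $p=1$, the first entry is at most $\epsilon^{-1}$.

Lemma 4.8 gives oracle efficiency in these cases.

For the remaining parameters, which all have $p>1$, use Tournament. By Lemma 4.4, it is adequate at scale $\gamma$ once $n\ge\gamma^{\alpha-1-p}/\epsilon$, up to constants and logarithms. The maximum of this quantity over the scales is $\max\{\epsilon^{-1},\epsilon^{-\Lambda_{\rm den}}\}=\epsilon^{-\Lambda}$.

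For (ii), decrease $\epsilon$ if necessary so that $\epsilon\le\gamma_0/8$. Choose $n=\tilde O(\gamma_0^{-2-q})$ so that Debias has $M\ge C\gamma^{-q}$ for all $\gamma\ge\gamma_0/8$. Then apply Lemma 4.3, the second part of Lemma 4.7, and Lemma 4.8. □

**Theorem 3.2** (Large misspecification)**.** *Let Assumptions 2.1 and 2.3 hold with $p<2$. Algorithm 1 with Plain is oracle-efficient and attains $\mathbb E\,\mathcal E(\hat h)\le\epsilon$ with the following numbers of labels.*

*(i) Under Assumption 2.2, it uses $\tilde O(\epsilon^{-\Lambda'})$ labels, where $\Lambda'=\max\{\Lambda_{\rm den},(1+p/2)\Lambda_{\rm sp}\}$. In particular, $\Lambda'=\Lambda$ for $\alpha\le1$.*

*(ii) Under Massart noise and with $p<1$, it uses $\tilde O(\gamma_0^{-(1+p/2)(2+q)})$ labels.*

*Proof.* Apply Lemma 4.7 with $r=0$. By Lemma 4.5, Plain is adequate at scale $\gamma$ if
$$1/\rho_n\ge C\min\{\gamma^{\alpha-1}/\epsilon,\ \gamma^{-2-q}\},$$
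again with the second entry only for $p<1$. Maximize over the scales as before. The result is at most $C\epsilon^{-2/(1+\alpha)}$ for $\alpha\le1$, and at most $C\epsilon^{-\Lambda_{\rm sp}}$ for $\alpha>1$. Solving for $n$ multiplies these exponents by $1+p/2$. This proves (i), since $\Lambda_{\rm sp}\le2/(1+\alpha)$ when $\alpha\le1$.

For (ii), take $1/\rho_n\ge C\gamma_0^{-2-q}$ and $\epsilon\le a\gamma_0/8$, and use the second part of Lemma 4.7. In both parts we rescale $\epsilon$ as before, and efficiency follows from Lemma 4.8. □

**Theorem 3.3** (Lower bound)**.** *For each $p>0$ there is one class $\mathcal F_p$ satisfying Assumption 2.1 such that the following hold for every $\alpha\ge0$ and all small $\epsilon$.*

*(i) A learner with $\mathbb E\,\mathcal E(\hat h)\le\epsilon$ on all realizable instances satisfying Assumption 2.2 needs a budget of $\Omega(\epsilon^{-\Lambda})$ labels.*

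*(ii) On realizable instances with Massart margin $\gamma_0\le1/4$, it needs $\Omega(\gamma_0^{-2-q})$ labels if $p<1$ and $\epsilon\le\gamma_0^{1+q}/8$. It needs $\Omega(1/\epsilon)$ labels if $p\ge1$.*

*(iii) For every finite budget and every small $b_0>0$, each learner has $\mathbb E\,\mathcal E(\hat h)\ge\frac14b_0^{2(1+\alpha)/(2+\alpha)}$ on some instance that satisfies Assumption 2.2 and has $b\le b_0$.*

Realizable instances satisfy Assumption 2.3, so (i) and (ii) also apply in the setting of Theorem 3.2.

*Proof.* Let $\mathcal X=\{0,1,2,\dots\}$ and $u=\max\{p,1\}$. Let $\mathcal F_p$ consist of the functions with $|f(0)|\le1$ and $f(i)=\beta+g(i)/2$ for $i\ge1$, where
$$|\beta|\le\tfrac12,\qquad \sum_{i\ge1}\big|i^{1/p-1/u}g(i)\big|^u\le1 .$$
This class is convex, and Lemma 4.9 bounds its entropy.

Fix $\gamma\le1/4$. Spread mass $\gamma^\alpha$ equally over the cells $1,\dots,k$, and put the remaining mass on $0$, with $m(0)=1$. We always take $|m|=\gamma$ on the cells, so Assumption 2.2 holds. Each misclassified cell costs $\gamma^{1+\alpha}/k$.

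Labels with means $\gamma$ and $-\gamma$ have Kullback–Leibler divergence at most $3\gamma^2$. If two instances differ only at cell $i$, the divergence between the learner's transcripts is therefore at most $3\gamma^2\mathbb E N_i$. Here $N_i$ counts the queries to that cell under the first instance. Suppose the budget is at most $k/(6\gamma^2)$.

*Dense instances.* Choose the $k$ signs uniformly at random. Averaged over the signs and over the flipped cell, the divergence is at most $1/2$. By Pinsker's inequality, the average total variation distance is at most $1/2$. Hence at least a quarter of the cells are misclassified in expectation, and the average excess risk is at least $\gamma^{1+\alpha}/4$.

These instances are realizable for $k=\lfloor(2\gamma)^{-p}\rfloor$. Taking $\gamma^{1+\alpha}=8\epsilon$ gives the bound $\Omega(\epsilon^{-\Lambda_{\rm den}})$.

For arbitrary $k$, these instances have $b^2\le\gamma^{2+\alpha}$. Taking $\gamma^{2+\alpha}=b_0^2$ and $k$ large enough for the given budget proves (iii).

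*Sparse instances.* Start from $m=-\gamma$ on all cells. Some cell has $\mathbb EN_i\le1/(6\gamma^2)$. Flipping it changes the transcript by at most $1/2$ in total variation. On one of the two instances, the expected excess risk is then at least $\gamma^{1+\alpha}/(4k)$. Both instances are realizable if $4\gamma k^{1/p-1/u}\le1$.

For $p<1$, take $k=\lfloor(4\gamma)^{-q}\rfloor$ and $\gamma^{1+\alpha+q}=8\epsilon$. For $p\ge1$, take $\gamma=1/4$ and $k=\lfloor\gamma^{1+\alpha}/(8\epsilon)\rfloor$. In each case the risk is at least $2\epsilon$, and $k/(6\gamma^2)=\Omega(\epsilon^{-\Lambda_{\rm sp}})$. This completes (i). Part (ii) is the sparse construction with $\alpha=0$, using $\gamma=\gamma_0$ when $p<1$. □

Convexity cannot be dropped from the upper bounds. The nonconvex class of constants plus a single spike has entropy $O(\log(1/\delta))$. The sparse construction shows that it still needs $\Omega(1/\epsilon)$ labels under Massart noise.

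## 4 Intermediate Lemmas

### 4.1 Concentration Lemma

**Lemma 4.1** ([4, 15])**.** *Let Assumption 2.1 hold with $p<2$. Let $\hat f$ be the least-squares fit to $n$ i.i.d. examples with input marginal $P$, and let $f_*$ minimize the population loss over $\mathcal F$. Define*
$$\rho_n=C\big(n^{-2/(2+p)}+\log(1/\epsilon)/n\big)$$
*with $C\ge1$ large enough. With probability at least $1-\epsilon$, both $\|\hat f-f_*\|_{L_2(P)}^2$ and the squared empirical norm of $\hat f-f_*$ on $n$ fresh points are at most $\rho_n$.*

*Proof.* The standard localized bound for convex classes [4], [15, Section 5.1] controls the excess squared loss at this rate. By convexity, the excess loss is at least $\|\hat f-f_*\|^2_{L_2(P)}$. Bernstein's inequality transfers the bound to the fresh points. □

### 4.2 Other Lemmas

We use Pisier's inequality [20, Theorem 2.5]. Let $\zeta$ be a standard Gaussian vector, and let $h(\zeta)$ take values in a normed space of dimension $j$. Then
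$$\mathbb E\Big\|\sum_i\zeta_i\,\mathbb E[\zeta_ih(\zeta)]\Big\|^2\le\kappa_j^2\,\mathbb E\|h(\zeta)\|^2,\qquad\kappa_j=C\log(1+j).\tag{1}$$

**Lemma 4.2** (Removing $M$ directions)**.** *Under Assumption 2.1, the following hold for every pool and every $1\le M\le n$.*

*(a) If $p<2$, then $\min_{\mathcal A_M}\operatorname{Rad}\le CM^{1/2-1/p}\log(2M)/\sqrt n$.*

*(b) If $p<1$, then $\min_{\mathcal A_M}\operatorname{Bias}\le CM^{1-1/p}$. In particular, the screen passes whenever $M\ge C\gamma^{-q}$.*

*Proof.* The set $\tilde K=K/\sqrt n$ is compact, convex and symmetric. Its Euclidean covering numbers satisfy $\log N(\tilde K,\delta)\le C\delta^{-p}$.

For any bounded convex set $\mathcal Z$ of $n\times n$ matrices, the minimax theorem gives
$$\min_{A\in\mathcal A_M}\sup_{Z\in\mathcal Z}\operatorname{tr}(AZ)=\sup_{Z\in\mathcal Z}\min_{A\in\mathcal A_M}\operatorname{tr}(AZ)\le\sup_{Z\in\mathcal Z}\sum_{j>M}\sigma_j(Z).\tag{2}$$
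Here $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. For the inequality, let $A$ project away from the top $M$ left singular vectors of $Z$.

(a) Let $\mathcal Z$ consist of the matrices $\mathbb E[g(\zeta)\zeta^\top]$, where $g:\mathbb R^n\to\tilde K$ is measurable. Comparing random signs with Gaussians gives
$$\operatorname{Rad}(A)\le\sqrt{\frac{\pi}{2n}}\ \mathbb E\sup_{g\in\tilde K}\zeta^\top Ag=\sqrt{\frac{\pi}{2n}}\ \sup_{Z\in\mathcal Z}\operatorname{tr}(AZ).$$

Fix $Z\in\mathcal Z$ and $j$ with $\sigma_j>0$. After rotating $\zeta$, we have $\mathbb E[\zeta_ig(\zeta)]=\sigma_iv_i$ for orthonormal vectors $v_i$. Let $\Pi$ take coordinates along $v_1,\dots,v_j$. Then $K'=\Pi\tilde K$ is the unit ball of a norm on $\mathbb R^j$.

Apply (1) to $h=\Pi g$ in this norm. By Markov's inequality, $(\sigma_i\zeta_i)_{i\le j}$ lies in $2\kappa_jK'$ with probability at least $3/4$. Its density is at most $(2\pi\sigma_j^2)^{-j/2}$, so
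$$\operatorname{vol}(K')\ge\tfrac34\big(\sqrt{2\pi}\,\sigma_j/(2\kappa_j)\big)^j.$$
A Euclidean ball of radius $\delta$ in $\mathbb R^j$ has volume at most $(2\pi e/j)^{j/2}\delta^j$. With $\delta=\sigma_j\sqrt j/(8\kappa_j)$, we obtain
$$N(\tilde K,\delta)\ge N(K',\delta)\ge\tfrac34(4/\sqrt e)^j\ge1.8^j .$$
Thus $j\le C\delta^{-p}$, which means $\sigma_j\le Cj^{-1/p-1/2}\log(1+j)$. Summing in (2) proves (a).

(b) Let $\mathcal Z$ consist of the matrices $G/n$, where every column of $G$ lies in $K$. Then $\operatorname{Bias}(A)=\sup_{Z\in\mathcal Z}\operatorname{tr}(AZ)$.

A Euclidean unit vector has $\ell_1$ norm at most $\sqrt n$. By convexity and symmetry, each $Z\in\mathcal Z$ therefore maps the unit ball into $\tilde K$. So $\tilde K$ contains a $j$-dimensional ball of radius $\sigma_j(Z)$, and $N(\tilde K,\sigma_j/2)\ge2^j$ when $\sigma_j>0$. Hence $\sigma_j\le Cj^{-1/p}$, and (2) gives the bound.

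Finally, $1-1/p=-1/q$. If $M\ge C\gamma^{-q}$, the minimum is at most $\gamma/50$. The screening average is then at most $\gamma/50+\gamma/100<\gamma/32$. □

In the next three lemmas, $U$ has positive mass and $P=\mathcal D_{\mathcal X}(\cdot\mid U)$. Probabilities are over the data, the internal randomness and a fresh $x\sim P$.

Two facts will be used repeatedly. First, each marking condition marks at most $n/8$ coordinates, by Markov's inequality. The marks do not depend on $Y$, so every subroutine satisfies
$$\mathbb P[\hat y(x)=\perp]\le1/4.\tag{3}$$
Second, $(I-A)^2\preceq I-A$. For unmarked $i$, row $i$ of $I-A$ therefore has squared Euclidean norm at most $8M/n$.

**Lemma 4.3** (Debias)**.** *Let $p<2$, $M\ge1$, $f^\circ\in\mathcal F$ and $r=m-f^\circ$. Then*
$$\mathbb P\big[\hat y(x)\ne\perp,\ |\hat y(x)-m(x)|>\gamma\big]\le C\Big(\epsilon+\frac{\mathbb E_Pr^2}{\gamma^2}+\frac{M^{-1/p}\log(2n)}{\gamma}\Big).$$
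*If $p<1$ and $M\ge C\gamma^{-q}$, the last term can be omitted.*

*Proof.* Consider an i.i.d. pool with $Y_i=2\chi_iy_i$ at every coordinate. The modified pool used to predict at $x$ has this law conditioned on $\chi_{i_0}=0$. That event has probability $1/2$. At the cost of a factor of two, it suffices to bound the expected fraction of inaccurate unmarked coordinates without the conditioning.

Condition on the pool, on $A$ and on the marks. The vector $\xi=Y-m$ has independent centered entries, each in an interval of length $4$. With $g=\hat f-f^\circ\in K$,
$$\hat y-m=(I-A)\xi-Ar+Ag.\tag{4}$$
We compare the three terms with $\gamma/2$, $\gamma/4$ and $\gamma/4$.

For unmarked $i$, Hoeffding's inequality gives
$$\mathbb P\big[|((I-A)\xi)_i|>\gamma/2\big]\le2\exp\big(-n\gamma^2/(256M)\big)\le2\epsilon .$$
Since $\|Ar\|_n\le\|r\|_n$, at most a fraction $16\|r\|_n^2/\gamma^2$ of the coordinates have $|(Ar)_i|>\gamma/4$.

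If the screen passed, then $|(Ag)_i|\le\gamma/4$ at every unmarked $i$, by the symmetry of $K$. Together with Lemma 4.2(b), this proves the last sentence of the lemma.

Suppose the screen failed. Comparing the objective at $\hat f$ and at $f^\circ$ gives
$$\langle g,Ag\rangle_n\le2\langle\xi+r,Ag\rangle_n+\epsilon\gamma^2 .$$
We have $2\langle r,Ag\rangle_n\le2\|r\|_n^2+\frac12\langle g,Ag\rangle_n$ and $A^2\preceq A$. Therefore
$$\|Ag\|_n^2\le4\sup_{g'\in K}\langle\xi,Ag'\rangle_n+4\|r\|_n^2+2\epsilon\gamma^2 .$$
By symmetrization and contraction, the supremum has expectation at most $4\operatorname{Rad}(A)$. By Lemma 4.2(a) and $\sqrt{M/n}\le\gamma$, the expectation of $\operatorname{Rad}(A)$ over the solver's randomness is at most $C\gamma M^{-1/p}\log(2n)+\epsilon\gamma^2$.

The fraction of coordinates with $|(Ag)_i|>\gamma/4$ is at most $16\|Ag\|_n^2/\gamma^2$. Add the three contributions in (4) and average over the pool. □

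**Lemma 4.4** (Tournament)**.** *For every $p>0$, with $r$ as above,*
$$\mathbb P\big[|\hat y(x)-m(x)|>\gamma\big]\le C\Big(\epsilon+\frac{\mathbb E_Pr^2}{\gamma^2}+\frac{\gamma^{-p}\log^2(2n/\gamma)+\log(1/\epsilon)}{n\gamma^2}\Big).$$

*Proof.* As in Lemma 4.3, we work with the unconditioned pool. A set of $k$ points shattered at scale $\delta$ yields an $L_2$ packing of size $e^{\Omega(k)}$ at scale $\Omega(\delta)$. So the fat-shattering dimension satisfies $\operatorname{fat}_\delta\le C\delta^{-p}$. By [2], the sup-norm entropy on $n$ points at scale $\delta$ is at most $C(1+\operatorname{fat}_{\delta/4})\log^2(2n/\delta)$. Hence
$$H:=\log(|\mathcal N|/\epsilon)\le C\gamma^{-p}\log^2(2n/\gamma)+\log(1/\epsilon).$$

Choose $f_0\in\mathcal N$ within $\gamma/16$ of $f^\circ$. For $f'\in\mathcal N$, write $S=S(f_0,f')$. By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon$, every $f'$ satisfies
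$$\sum_{i\in S}\operatorname{sign}(f_i'-f_{0,i})\xi_i\le\sqrt{8|S|H}\le\frac{\gamma|S|}{16}+\frac{32H}\gamma .$$
The rest of the $i$th summand of $T(f_0,f')$ is at most $|r_i|+\gamma/16-\gamma/4$. Also $|r_i|\le\gamma/16+4r_i^2/\gamma$. Thus
$$T(f_0,f')\le-\gamma|S|/16+E,\qquad E=(32H+4n\|r\|_n^2)/\gamma .$$
The choice of $\hat f$ gives $T(\hat f,f_0)\le E$. Since $T$ is antisymmetric, it follows that $|S(f_0,\hat f)|\le32E/\gamma$. Outside this set, $|\hat f_i-m_i|\le\gamma$ unless $|r_i|>\gamma/4$. Count both kinds of coordinates and take expectations. □

**Lemma 4.5** (Plain)**.** *Let $p<2$, and suppose $f_U$ exists. Then*
$$\mathbb P\big[\hat y(x)\ne\perp,\ |\hat y(x)-f_U(x)|>\gamma\big]\le\epsilon+\rho_n/\gamma^2 .$$
*If $p<1$ and $1/\rho_n\ge C\gamma^{-2-q}$, the last term can be omitted.*

*Proof.* The first claim follows from Lemma 4.1 and Markov's inequality.

For the second, the screen passes by Lemma 4.2(b). Let $g=\hat f-f_U$. The pool containing $x$ is i.i.d. and independent of $g$, so $\|g\|_n^2\le\rho_n$ with probability at least $1-\epsilon$. On that event, every unmarked coordinate satisfies
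$$|g_i|\le|(Ag)_i|+|((I-A)g)_i|\le\gamma/4+\sqrt{8M}\,\|g\|_n\le3\gamma/4 .\qquad\square$$

**Definition 4.6.** *A predictor at scale $\gamma$ **errs** at $x$ if $\hat y(x)\neq\perp$ and $\operatorname{sign}(m(x))\,\hat y(x)<a|m(x)|-\gamma$. Given a fixed function $r$, a subroutine is **adequate** at scale $\gamma$ if, for every $U$ of positive mass,*
$$\mathbb P[\hat y\text{ errs at }x]\le2^{-\alpha-2}\epsilon\gamma^{-1-\alpha}+C\big(\epsilon+\mathbb E_Pr^2/\gamma^2\big).\tag{5}$$

A prediction within $\gamma$ of $m(x)$ does not err. Under Assumption 2.3, neither does a prediction within $\gamma$ of $f_U(x)$. So Lemmas 4.3–4.5 bound the left side of (5).

**Lemma 4.7** (Combining the scales)**.** *Let $B=\mathbb E_{\mathcal D_{\mathcal X}}r^2$. Under Assumption 2.2, if the subroutine is adequate at all scales $\gamma_\ell\ge\epsilon^{1/(1+\alpha)}$, then*
$$\mathbb E\,\mathcal E(\hat h)\le C\big(L^2\epsilon+(LB)^{(1+\alpha)/(2+\alpha)}\big).$$
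*Under Massart noise, suppose that $\epsilon\le a\gamma_0/8$ and that (5) holds without its first term at all scales $\gamma_\ell\ge a\gamma_0/8$. Then $\mathbb E\,\mathcal E(\hat h)\le C(L^2\epsilon+LB/\gamma_0)$.*

*Proof.* Suppose a predictor at scale $\gamma_\ell$ does not err at a point $x$ with $m(x)\ne0$. If it labels $x$, the label is correct. If it passes $x$ to the next scale, then $|m(x)|\le2\gamma_\ell/a$.

Set $\gamma_*=\max\{\epsilon^{1/(1+\alpha)},(LB)^{1/(2+\alpha)}\}$. Let $\ell_*$ be the number of scales with $\gamma_\ell\ge\gamma_*$, so that $2^{-\ell_*}\le2\gamma_*$. Let $\pi_\ell$ be the expected mass of $\mathcal X_\ell$. Let $e_\ell$ be the expected mass of the points at which a predictor of scale $\ell$ errs.

Conditionally on finding enough points, each call receives i.i.d. data from its region. By (3), the expected masses of the regions used at scale $\ell$ sum to at most $2\pi_\ell$. Also $\mathcal D_{\mathcal X}(U)\,\mathbb E_Pr^2\le B$ for every region. For $\ell\le\ell_*$, (5) therefore gives
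$$e_\ell\le2^{-\alpha-1}\epsilon\gamma_\ell^{-1-\alpha}\pi_\ell+C\big(\epsilon+LB/\gamma_\ell^2\big).\tag{6}$$
A point of $\mathcal X_{\ell+1}$ either suffered an error at scale $\ell$ or has $|m|\le2\gamma_\ell/a$. By Assumption 2.2 and $\gamma_\ell\ge\gamma_*$,
$$\pi_{\ell+1}\le c_0(2\gamma_\ell/a)^\alpha+e_\ell\le2^{-\alpha-1}\pi_\ell+C\gamma_\ell^\alpha .$$
Dividing by $\gamma_{\ell+1}^\alpha$ gives a recursion for $\pi_\ell/\gamma_\ell^\alpha$ with coefficient $1/2$. Hence $\pi_\ell\le C\gamma_\ell^\alpha$. Substituting into (6) yields
$$\gamma_\ell e_\ell\le C(\epsilon+LB/\gamma_\ell).\tag{7}$$

Every point that contributes to the excess risk is of one of three kinds.

- **Its first error occurs at a scale $\ell\le\ell_*$.** It then has $|m|\le4\gamma_\ell/a$. By (7), such points contribute at most $C(L\epsilon+LB/\gamma_*)\le C(L\epsilon+\gamma_*^{1+\alpha})$.
- **It reaches $\mathcal X_{\ell_*+1}$ without an error.** It then has $|m|\le4\gamma_*/a$. Such points contribute at most $C\gamma_*^{1+\alpha}$.
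- **It is abandoned.** By (3), the expected mass that survives all $L$ calls of a scale is at most $\epsilon$. A region of mass $w>\epsilon$ yields too few stream points with probability at most $\epsilon/w$, by Chebyshev's inequality. So each attempt to collect data loses expected mass at most $\epsilon$. The total contribution is at most $2L^2\epsilon$.

Adding these contributions proves the first claim.

For the second claim, take $\gamma_*=a\gamma_0/8$. Inequality (7) is immediate from the hypothesis, and the second kind of point has mass zero. □

**Lemma 4.8** (Efficiency)**.** *With Debias or Plain, Algorithm 1 and each of its predictions need $\operatorname{poly}(n,1/\epsilon)$ oracle calls and arithmetic operations.*

*Proof.* One oracle call computes the Euclidean projection onto the restriction of $\mathcal F$ to the pool. Projecting $\lambda v$ maximizes $v^\top f-\|f\|_2^2/(2\lambda)$. It therefore maximizes $v^\top f$ to within $n/(2\lambda)$. So two calls maximize a linear function over $K$ to any prescribed accuracy.

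This provides the estimates $s_i$, approximate subgradients of $\operatorname{Bias}$, and approximate stochastic subgradients of $\operatorname{Rad}$. These subgradients have Frobenius norm at most $2$. The set $\mathcal A_M$ has diameter at most $\sqrt n$, and projection onto it requires only shifting and clipping eigenvalues. Projected subgradient descent thus reaches the required accuracies in polynomially many steps. Projected gradient descent likewise computes $\hat f$.

Testing membership in a region, or evaluating $\hat h$, evaluates at most $L^2$ stored predictors. □

**Lemma 4.9.** *The class $\mathcal F_p$ of Theorem 3.3 satisfies the entropy bound in Assumption 2.1, with $V$ depending only on $p$.*

*Proof.* We use Carl's bound for diagonal operators [5, 6]. Let $1\le u<\infty$ and $\tau>\max\{0,1/2-1/u\}$. Suppose the $k$th largest diagonal entry is $O(k^{-\tau})$. Then the image of the unit ball of $\ell_u$ is covered by $2^k$ balls in $\ell_2$ of radius $O(k^{-\tau+1/2-1/u})$.

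In $L_2(P)$, the functions $g$ form such an image, with diagonal entries $\sqrt{P(i)}\,i^{1/u-1/p}$. At most $k$ indices have $P(i)>1/k$. Hence at most $2k$ entries exceed $k^{-\tau}$, where $\tau=1/2+1/p-1/u$. The covering radius is therefore $O(k^{-1/p})$, uniformly in $P$. The parameters $f(0)$ and $\beta$ add only a logarithmic term to the entropy. □
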